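# A CFL Condition for Time-Local Multigrid Methods in Parabolic Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which time discretizations of the optimality system of distributed heat control admit a uniformly convergent multigrid V-cycle that coarsens in space only and smooths locally in time. We consider consistent and stable schemes with constant step $\tau$, finite differences on a cube or linear elements on a convex polytope, and regularization parameters $\gamma\ge4\tau^2$. Such a cycle exists if and only if the symbol multiplying the Laplacian is nonsingular on the unit circle and the coarsest mesh size $H$ satisfies $H^2=O(\tau)$. Necessity follows from an iteration bound that covers arbitrary local smoothers and Krylov acceleration. It excludes the Crank–Nicolson scheme. For the leapfrog finite difference solver of Li, Liu and Xiao, we prove the contraction bound $0.9$ ($0.98$ in three dimensions) for every $\gamma>0$ when $H^2\le\tau$. If instead $H$ and $\gamma$ are fixed and the finest mesh size is proportional to $\tau=T/N$, its spectral radius is $N^{(1+o(1))\log_2N}$, so its observed mesh independence does not persist. Time-line smoothing on the coarse levels alone restores the contraction bound for all parameters, at linear cost for fixed $H$.

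*Keywords:* Parabolic optimal control, Leapfrog scheme, Crank–Nicolson scheme, Multigrid method, CFL condition

## 1. Introduction

In parabolic optimal control [1, 2] the state evolves forward and the adjoint state evolves backward, so all time levels are coupled in one large linear system. A time discretization is therefore useful only if this system can be solved quickly. Multigrid methods whose smoothers couple only a few neighboring time levels are particularly attractive, since these smoothers are simple and fully parallel in time.

Let $\Omega\subset\mathbb R^d$, $1\le d\le3$, and $Q=\Omega\times(0,T)$. We consider the minimization of

$$\tfrac12\|y-g\|_{L^2(Q)}^2+\tfrac\gamma2\|u\|_{L^2(Q)}^2 \tag{1.1}$$

subject to $-\partial_ty+\Delta y=f+u$, with $y(\cdot,0)=y_0$ and homogeneous Dirichlet conditions. Set $\beta=\gamma^{-1/2}$, and let $q$ be the adjoint state multiplied by $\beta$. Then $u=\beta q$, and the optimality system is

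$$\begin{cases}\ \ \partial_ty-\Delta y+\beta q=-f, & y(\cdot,0)=y_0,\\ -\partial_tq-\Delta q-\beta y=-\beta g, & q(\cdot,T)=0,\end{cases} \tag{1.2}$$

with $y=q=0$ on $\partial\Omega\times(0,T)$.

Li, Liu and Xiao [3] argued that the scheme and the solver for (1.2) should be designed together. They used the leapfrog scheme with a final backward Euler step, a boundary value method of the kind studied in [4], and proved unconditional second-order convergence. Their V-cycle uses semi-coarsening in space and pointwise collective Jacobi smoothing. In their experiments it converged independently of the mesh and of $\gamma$. It also worked for the second-order backward differentiation formula (BDF2), but failed for the Crank–Nicolson (CN) scheme, for which difficulties had been noted in [5]. They left open both a proof of robustness and the construction of suitable smoothers for CN. Behind these two problems lies a general question: which schemes admit a solver of this kind?

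Earlier analyses concern particular algorithms. Time-line smoothing goes back to multigrid waveform relaxation [6]. The role of the ratio $\tau/h^2$ for point smoothers was identified by Fourier analysis in [7]; see [8, 9] for control problems and [10, 11] for two-grid analyses of the heat equation. The closest rigorous result we know is due to Notay [12]. For coarsening in space he proves uniform two-grid and W-cycle bounds with wavefront smoothers, and gives a condition on the time step under which time-parallel smoothers perform similarly. Collective point smoothers for elliptic control are analyzed in [13], and Schwarz methods on time windows of fixed length in [14]. CN is known to slow down Parareal [15], although robust preconditioners that are nonlocal in time exist for its optimality system [16, 17]. To our knowledge, no necessary and sufficient condition covering all time-local smoothers is available.

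In this paper we give such a condition. For consistent and stable schemes, as defined in Section 2, and for $\gamma\ge4\tau^2$, a uniformly convergent semi-coarsening V-cycle with time-local smoothers exists exactly when

$$\det\widehat{\mathcal M}(\zeta)\ne0\quad\text{for }|\zeta|=1,\qquad\text{and}\qquad H^2/\tau\ \text{ is bounded}. \tag{1.3}$$

Here $\widehat{\mathcal M}$ is the temporal symbol multiplying the Laplacian and $H$ is the coarsest mesh size. Thus the solver is subject to a Courant–Friedrichs–Lewy (CFL) type condition even when the scheme is not, and this condition bounds the time step from below. The first condition in (1.3) admits the leapfrog, BDF2 and discontinuous Galerkin schemes, and excludes CN.

For the finite difference algorithm of [3] we obtain more precise results. It is robust for all $\gamma>0$ if $H^2\le\tau$. Under the refinement used in [3], with $H$ and $\gamma$ fixed, it eventually diverges, with a spectral radius larger than any power of $1/\tau$. Changing the smoother on the coarse levels removes this defect.

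Our lower bound combines the domain of dependence argument of [18], discussed for Krylov methods in [19], with the low off-diagonal rank of inverse band matrices [20]. Our upper bounds build on the V-cycle induction of [21, 22], the perturbation argument of [23], and normal equation smoothing [24].

Section 2 describes the class of schemes and proves the lower bound. Section 3 proves the criterion (1.3), and Section 4 treats the leapfrog solver. Section 5 applies the results to specific schemes and to the experiments of [3]. Section 6 contains our conclusions.

## 2. Time schemes and their complexity estimate

Let $h_k=2^{-k}H$ for $0\le k\le J$, where $J\ge1$, and let $h=h_J$. On level $k$ we have a nonzero inner product space $V_k$, a positive definite approximation $A_k$ of $-\Delta$, and a prolongation $P_k:V_{k-1}\to V_k$. The restriction is $P_k^*$. We allow two settings.

- **Finite differences.** Here $\Omega=(0,1)^d$, $1/H$ is an integer, and $V_k$ carries the discrete $L^2$ inner product. The operator $A_k$ is the $(2d+1)$-point negative Laplacian, $P_k$ is multilinear interpolation, and $P_k^*$ is full weighting.
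- **Finite elements.** Here $\Omega$ is a convex polytope, and the $V_k\subset H_0^1(\Omega)$ are nested linear element spaces from a quasi-uniform family, with the $L^2$ inner product. The operator $P_k$ is the inclusion.

In both settings,

$$P_k^*A_kP_k\le A_{k-1}, \tag{2.1}$$

$$\|A_k^{-1}-P_kA_{k-1}^{-1}P_k^*\|+\|P_k^*A_k^{-1}-A_{k-1}^{-1}P_k^*\|\le Ch_k^2, \tag{2.2}$$

$$\dim V_k\asymp h_k^{-d},\qquad\lambda_j(A_k)\asymp j^{2/d}, \tag{2.3}$$

where the eigenvalues are in increasing order. For finite elements these follow from the standard $L^2$ error estimate, the inverse inequality and the min-max principle [25]. For finite differences see Appendix A. Let $\underline\lambda>0$ be a common lower bound for all the eigenvalues.

Fix $T$ and let $\tau=T/N$. The unknowns form $N$ blocks $w^n\in\mathbb C^b\otimes V_k$, for example $w^n=(y^n,q^{n-1})$. A *scheme* is a system $L_kw=F$ with

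$$L_k=\mathcal M\otimes A_k+\mathcal K\otimes I,\qquad\mathcal K=\tau^{-1}\mathcal D+\beta\,\mathcal C. \tag{2.4}$$

Here $\mathcal M,\mathcal D,\mathcal C$ are block band matrices of half-bandwidth $s\ge1$, with $N>4s$ and with coefficients independent of $N$ and $\gamma$. In the rows $s<n\le N-s$ they are Toeplitz:

$$(\mathcal Mw)^n=\sum_{|j|\le s}\mathcal M_jw^{n+j},\qquad\widehat{\mathcal M}(\zeta)=\sum_{|j|\le s}\mathcal M_j\zeta^j,$$

and likewise for $\mathcal D$ and $\mathcal C$. The first and last $s$ rows contain arbitrary fixed closing formulas. We omit tensor signs from now on. We write $\|\cdot\|$ for the discrete $L^2(Q)$ norm and $\|w\|_A=\|A_k^{1/2}w\|$ for the discrete $L^2(H^1)$ norm.

We call the scheme *consistent* if $\dim\ker\widehat{\mathcal D}(1)=2$ and $\det\widehat{\mathcal D}$ has a zero of order exactly two at $1$. This says that the state and the adjoint formulas each have a simple principal root, and it is the only part of consistency that we use. We call the scheme *stable* if, for some $C_0$,

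$$\lambda\|\mathcal Mw\|\le C_0\|(\lambda\mathcal M+\mathcal K)w\|,\qquad\|\mathcal M^{-1}\|\le C_0N^{C_0} \tag{2.5}$$

for all $N$, $w$, $\lambda\ge\underline\lambda$ and $\gamma\ge4\tau^2$. The first inequality holds whenever

$$\operatorname{Re}(\mathcal Kw,\mathcal Mw)\ge0. \tag{2.6}$$

All three schemes compared in [3], including CN, are consistent and stable; see Section 5. In Sections 2 and 3, the constants $c,C>0$ may depend on the scheme, on $T$, on $\Omega$ and on the constants in (2.2)–(2.3).

An operator has *reach* $r$ if it couples only time blocks at distance at most $r$. Its action in space is unrestricted. To include coarse solves we need a wider class. Let $\chi_{\le n}$ and $\chi_{>n}$ be the projections onto the indicated time blocks. An operator $B$ is of *type* $(r,m)$ if, for every $n$,

$$\operatorname{rank}(\chi_{>n+r}B\chi_{\le n})\le m,\qquad\operatorname{rank}(\chi_{\le n-r}B\chi_{>n})\le m.$$

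Write $L=L_J$. Given an initial guess $w_0$ with residual $F_0$, we consider approximations in

$$w_0+\operatorname{span}\{(BL)^lBF_0:\ 0\le l<n_*\}. \tag{2.7}$$

This set contains the result of $n_*$ steps of the stationary iteration with preconditioner $B$, and of left or right preconditioned GMRES.

**Theorem 2.1.** *Let the scheme be consistent, let $L$ be invertible, and let $B$ be of type $(r,m)$ with $r\ge s$ and $m\ge1$. Suppose that, for every initial error, some element of (2.7) reduces the error norm $\|\cdot\|_A$ by a factor of at least $4$. Then*

$$n_*\ge c\min\left\{(r\tau m^{2/d})^{-d/(d+2)},\ \frac{\min(1,\sqrt\gamma)}{r\tau},\ \frac1{mh^d}\right\}. \tag{2.8}$$

*Suppose in addition that $\gamma\ge4\tau^2$ and that $\det\widehat{\mathcal M}$ has a zero $\zeta_0$ of finite order $\mu$ with $|\zeta_0|=1$. Then, with $\mu_0=\dim\ker\widehat{\mathcal M}(\zeta_0)$,*

$$n_*\ge c\min\left\{\frac1r\Big(\frac\tau{h^2}\Big)^{\mu_0/\mu},\ \frac1{r\tau},\ \frac1{mh^d}\right\}. \tag{2.9}$$

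*Proof.* Call $\zeta\ne0$ a characteristic root for $\lambda$ if the matrix

$$\widehat{\mathcal D}(\zeta)+\tau\lambda\widehat{\mathcal M}(\zeta)+\tau\beta\widehat{\mathcal C}(\zeta)$$

is singular. Put $R_l=s+l(r+s)$ and $R=R_{n_*}\le3n_*r$. We first show that the following two statements cannot both hold:

(I) $3R\le N$.

(II) There are $2mn_*+1$ orthonormal eigenvectors $\phi_j$ of $A_J$ whose eigenvalues have characteristic roots $\zeta_j$ with $\big|\log|\zeta_j|\big|\le1/(2R)$.

Assume both, and let $v_j\neq0$ be corresponding null vectors. Consider the initial errors

$$e_0^n=\sum_j\alpha_j\,\zeta_j^n\,v_j\otimes\phi_j .$$

The residual $F_0=Le_0$ is supported in the first and last $s$ blocks. Suppose that $F_l=(LB)^lF_0$ is supported in the first and last $R_l$ blocks. By the definition of type, at most $2m$ homogeneous linear conditions on $(\alpha_j)$ make $BF_l$ vanish outside the first and last $R_l+r$ blocks. Then $F_{l+1}$ is supported in the first and last $R_{l+1}$ blocks.

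After $n_*$ steps a nonzero vector $(\alpha_j)$ remains. For this vector, every element of (2.7) has error equal to $e_0$ in the middle blocks $R<n\le N-R$.

By (II), the first $R$ terms of $\sum_{n=1}^N|\zeta_j|^{2n}$ sum to at most $\mathrm e$ times the next $R$ terms. The latter belong to the middle blocks by (I). The same argument applies at the other end. Since the $\phi_j$ are orthogonal, the middle blocks carry at least the fraction $1/(1+2\mathrm e)>1/16$ of $\|e_0\|_A^2$. This contradicts the hypothesis.

It remains to locate characteristic roots. Let $G$ be one of the symbols. Suppose that $\det G$ has a zero of order $\mu$ at a point $\zeta_0$ of the unit circle, and that $\dim\ker G(\zeta_0)=\mu_0$. Perturb the coefficients of $G$ by $O(\eta)$, and let $p(\zeta)$ be $\zeta^{sb}$ times the perturbed determinant. For $\eta\le\eta_0$ we have

$$|p(\zeta_0)|\le C\eta^{\mu_0},\qquad|p^{(\mu)}(\zeta_0)|\ge c,$$

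where the first bound holds because $\mu_0$ singular values are $O(\eta)$. If the roots of the polynomial $p$ are at distance at least $\delta>0$ from $\zeta_0$, its factorization gives $|p^{(\mu)}(\zeta_0)|\le(2sb/\delta)^\mu|p(\zeta_0)|$. Hence $p$ has a root within distance $C\eta^{\mu_0/\mu}$ of $\zeta_0$.

For (2.8), take $G=\widehat{\mathcal D}$, $\zeta_0=1$ and $\mu=\mu_0=2$. If $2mn_*+1\le\dim V_J$, use the $2mn_*+1$ smallest eigenvalues, for which $\eta=\tau((mn_*)^{2/d}+\beta)$. Failure of (I) or (II) then implies one of

$$n_*r\tau\ge c,\qquad mn_*h^d\ge c,\qquad n_*r\tau\big((mn_*)^{2/d}+\beta\big)\ge c.$$

The last alternative also covers the case $\eta>\eta_0$. This proves (2.8).

For (2.9), divide the characteristic matrix by $\tau\lambda$, take $G=\widehat{\mathcal M}$, and use the upper half of the spectrum. There $\lambda\ge ch^{-2}$, and $\tau\beta\le1/2$, so we can take $\eta=h^2/\tau$. The third alternative becomes $n_*r\eta^{\mu_0/\mu}\ge c$. □

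**Remark 2.1.** The operator $B$ need not be symmetric, translation invariant or uniformly bounded. The closing formulas do not enter the proof, so the obstruction cannot be removed by changing a fixed number of initial or final steps.

## 3. Multigrid solver for the linear system

The V-cycle solves exactly on level $0$. On level $k\ge1$ it performs the pre-smoothing $w\leftarrow w+R_k(F-L_kw)$, one recursive coarse correction, and a post-smoothing with an operator $R_k'$. Several sweeps can be combined into one such step. With

$$S_k=I-R_kL_k,\qquad S_k'=I-R_k'L_k,\qquad\Pi_k=L_{k-1}^{-1}P_k^*L_k,$$

the error operators are

$$E_0=0,\qquad E_k=S_k'\big(I-P_k(I-E_{k-1})\Pi_k\big)S_k. \tag{3.1}$$

The reach of the smoothers means the reach of $R_k$ and $R_k'$. Smoothers of bounded reach include any fixed number of sweeps of point Jacobi, of multicolor Gauss–Seidel, or of exact solves on windows of a fixed number of time steps.

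**Theorem 3.1.** *Consider a consistent and stable scheme with either spatial discretization of Section 2. Let $(\tau_i,H_i)$ be a sequence of time steps and coarsest mesh sizes with $\tau_i\to0$. The following statements are equivalent.*

*(a) There are constants $r$, $C$ and $\varrho<1$ such that, for every $i$, every $J\ge1$ and every $\gamma\ge4\tau_i^2$, some V-cycle with smoothers of reach $r$ satisfies $\|E_J^l\|_A\le C\varrho^l$ for all $l\ge1$.*

*(b) $\det\widehat{\mathcal M}(\zeta)\ne0$ for $|\zeta|=1$, and $\sup_iH_i^2/\tau_i<\infty$.*

*If (b) holds, then (a) holds with $C=1$.*

*Proof.* Assume (a). We have $E_k=I-B_kL_k$, where $B_0=L_0^{-1}$ and

$$B_k=R_k+R_k'(I-L_kR_k)+S_k'P_kB_{k-1}P_k^*(I-L_kR_k).$$

Suppose that the smoothers on level $k$ have reach $r_k$, and put $\bar r=\sum_{k=1}^J(r_k+s)$. Then $B_J=B'+XL_0^{-1}Y$, where $X$ and $Y$ have reach $\bar r$ and $B'$ has reach $2\bar r$. For $\chi=\chi_{\le n}$, the commutator identity

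$$[\chi,L_0^{-1}]=L_0^{-1}[L_0,\chi]L_0^{-1}$$

shows that $L_0^{-1}$ is of type $(0,2sb\dim V_0)$. Therefore

$$B_J\ \text{ is of type }\ (2\bar r,m),\qquad m=2sb\dim V_0\asymp H^{-d}. \tag{3.2}$$

Under (a) we have $\bar r\le CJ$, and the hypothesis of Theorem 2.1 holds with a fixed $n_*$. Take $\gamma=1$ and $i$ large.

If $H_i^2/\tau_i\to\infty$ along a subsequence, choose $J=\lceil\log_2(H_i^2/\tau_i)\rceil$. All three terms in (2.8) then tend to infinity, a contradiction.

Next, $\det\widehat{\mathcal M}$ is not identically zero. Otherwise $\widehat{\mathcal M}$ would have a polynomial null vector, whose coefficients would give a null vector of $\mathcal M$ for large $N$. If $\det\widehat{\mathcal M}$ has a zero on the unit circle, choose $J=\lceil\log_2(1/\tau_i)\rceil$. All three terms in (2.9) tend to infinity, again a contradiction. This proves (b).

Now assume (b), and let $\kappa=\sup_iH_i^2/\tau_i$. The constants below may depend on $\kappa$.

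We first show that $\|\mathcal M^{-1}\|\le C$, by a standard argument for Toeplitz sections (cf. [26]). Otherwise there are Euclidean unit vectors $w_N$ with $\mathcal Mw_N\to0$ along a sequence $N\to\infty$. The doubly infinite Toeplitz operator with symbol $\widehat{\mathcal M}$ has a bounded inverse. Applying this operator to the zero extension of $w_N$ shows that the first and last $2s$ blocks of $w_N$ cannot all tend to zero. Hence, counted from one of the two ends, a subsequence converges blockwise to a nonzero square-summable solution of the semi-infinite homogeneous system. Its components eventually satisfy the scalar recurrence with symbol $\det\widehat{\mathcal M}$, so they decay exponentially. Truncating this solution gives $\|\mathcal M^{-1}\|\ge c\,\mathrm e^{cN}$, contrary to (2.5).

Put $K=\mathcal M^{-1}\mathcal K$, so that $L_k=\mathcal M(A_k+K)$. Then $\|K\|\le C/\tau$, and (2.5) gives $\|(\lambda+K)^{-1}\|\le C/\lambda$ for $\lambda\ge\underline\lambda$. Hence

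$$\|(\lambda+K)^{-1}K\|\le C\min\{1,(\tau\lambda)^{-1}\}\le C(\tau\lambda)^{-1/2}.$$

Let $\Pi_k^0=A_{k-1}^{-1}P_k^*A_k$. This is the adjoint of $P_k$ in the energy inner products, and both have energy norm at most one by (2.1). A direct calculation gives

$$\Pi_k-\Pi_k^0=(A_{k-1}+K)^{-1}K\,(P_k^*A_k^{-1}-A_{k-1}^{-1}P_k^*)A_k .$$

Using (2.2), $\|A_k\|\le Ch_k^{-2}$ and $h_k/\sqrt\tau\le\sqrt\kappa\,2^{-k}$, we obtain

$$\|(\Pi_k-\Pi_k^0)v\|_A\le C2^{-k}h_k\|A_kv\|\le C2^{-k}\|v\|_A. \tag{3.3}$$

Together with the first term in (2.2), this implies

$$\|(I-P_k\Pi_k)v\|_A\le Ch_k\|A_kv\|,\qquad\|\Pi_k\|_A\le C. \tag{3.4}$$

We choose the smoothers in terms of two integers $k_0$ and $\nu$, to be fixed later. For $k\le k_0$, take

$$S_k=(I-\|L_k\|^{-2}L_k^*L_k)^\nu,\qquad S_k'=I.$$

These smoothers have reach $2\nu s$. Since $\|L_k\|\le Ch_k^{-2}$, stability shows that $S_k$ has norm at most $\exp(-c\nu h_k^4\lambda^2)$ on the $\lambda$-eigenspace of $A_k$. Hence $h_k\|A_kS_kv\|\le C\nu^{-1/4}\|v\|_A$, and (3.1) and (3.4) give

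$$\|E_k\|_A\le C\nu^{-1/4}+C\|E_{k-1}\|_A,\qquad1\le k\le k_0. \tag{3.5}$$

For $k>k_0$, take $R_k=R_k'=\theta h_k^2\mathcal M^*$, with a fixed $\theta>0$ such that $\theta h_k^2\|\mathcal M\|^2\|A_k\|\le1$. Put $S_k^0=I-\theta h_k^2\mathcal M^*\mathcal MA_k$. Then $\|S_k-S_k^0\|_A\le C4^{-k}$.

Define $E_k^0$ by (3.1), with $S_k^0$ in place of both smoothers and $\Pi_k^0$ in place of $\Pi_k$, starting from $E_{k_0}^0=0$. In the energy inner product $S_k^0$ and $E_k^0$ are self-adjoint. By (2.1), (2.2) and the bound on $\mathcal M^{-1}$,

$$0\le S_k^0\le I,\qquad0\le I-P_k\Pi_k^0\le C_1(I-S_k^0).$$

Let $\varrho_0=C_1/(1+C_1)$. If $0\le E_{k-1}^0\le\varrho_0I$, then

$$0\le E_k^0\le S_k^0\big(\varrho_0I+(1-\varrho_0)(I-P_k\Pi_k^0)\big)S_k^0\le\varrho_0(S_k^0)^2(2I-S_k^0)\le\varrho_0I .$$

Thus $\|E_k^0\|_A\le\varrho_0$ for all $k\ge k_0$.

Finally, let $\delta_k=\|E_k-E_k^0\|_A$. By (3.3), the middle factors in the two recursions differ by at most $(1+C2^{-k})\delta_{k-1}+C2^{-k}$. The three unperturbed factors are contractions, so

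$$1+\delta_k\le(1+C2^{-k})^3(1+\delta_{k-1}).$$

For $J\ge k_0$ it follows that

$$\|E_J\|_A\le\varrho_0+\exp(C2^{-k_0})\big(1+\|E_{k_0}\|_A\big)-1 .$$

Choose first $k_0$, and then $\nu$ in (3.5), sufficiently large. We obtain $\|E_J\|_A\le(1+\varrho_0)/2$ for every $J\geq1$. Neither choice depends on $i$, $J$ or $\gamma$. □

## 4. Leapfrog solver and its convergence estimate

In this section we use finite differences, and $\gamma>0$ is arbitrary. The scheme of [3] has the unknowns $y^1,\dots,y^N$ and $q^0,\dots,q^{N-1}$. It is given by $L_k=A_k+K$, where

$$(Kw)_y^n=\frac{y^{n+1}-y^{n-1}}{2\tau}+\beta q^n,\qquad(Kw)_q^n=\frac{q^{n-1}-q^{n+1}}{2\tau}-\beta y^n,\qquad1\le n<N,$$

$$(Kw)_y^N=\frac{y^N-y^{N-1}}\tau,\qquad(Kw)_q^0=\frac{q^0-q^1}\tau,$$

with $y^0=q^N=0$. In [3] these two prescribed values are kept as extra unknowns. Errors vanishing there form an invariant subspace, on which that iteration agrees with the one below.

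We use the trapezoidal inner product, which gives $y^N$ and $q^0$ the weight $\tau/2$. Rescaling these two unknowns and their equations puts the scheme in the setting of Section 2.

Write $K=K_0+K_1$, where $K_0$ contains the terms with $\beta$ and the two diagonal entries $1/\tau$. Summation by parts shows that $K_1$ is skew-adjoint. Hence $K_0$ and $K$ are *accretive*, that is, their Hermitian parts are nonnegative. The vectors $y^n=\mathrm i^n\sin n\vartheta$ with $\cos N\vartheta=0$, and their reflections for $q$, are eigenvectors of $K_1$. Its eigenvalues, each double, are

$$\mathrm it_j/\tau,\qquad t_j=\cos\frac{(2j-1)\pi}{2N},\qquad1\le j\le N. \tag{4.1}$$

Let $a_k=2d/h_k^2$ be the diagonal of $A_k$. In this section $S_k$ denotes a single sweep, of one of the two forms

$$S_k=I-\omega(a_k+K_0)^{-1}L_k\quad\text{(point)},\qquad S_k=I-\omega(a_k+K)^{-1}L_k\quad\text{(time-line)}.$$

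The first is the collective Jacobi smoother of [3]. As in that paper, we take two pre- and two post-smoothing sweeps, with $\omega=1/2$ for $d=1$ and $\omega=4/5$ for $d=2$. For $d=3$ we also take $\omega=4/5$. Put

$$\varepsilon_k=\frac\omega{\tau a_k}=\frac{\omega h_k^2}{2d\tau}.$$

**Theorem 4.1.** *Use the point smoother on the levels with $4h_k^2\le\tau$ and the time-line smoother on the others. Then, for all $H$, $J$, $\tau$, $T$ and $\gamma>0$,*

$$\|E_J\|_A\le0.9\quad(d=1,2),\qquad\|E_J\|_A\le0.98\quad(d=3).$$

*In particular, these bounds hold for the unmodified algorithm of [3] whenever $H^2\le\tau$.*

*Proof.* If $G$ is accretive, $a>0$ and $Z=a(a+G)^{-1}$, then $2Z-I=(a-G)(a+G)^{-1}$ is a contraction. Consequently, for real $\alpha_0,\alpha_1$,

$$\|\alpha_0(I-Z)+\alpha_1Z\|\le\tfrac12|\alpha_0+\alpha_1|+\tfrac12|\alpha_1-\alpha_0|=\max(|\alpha_0|,|\alpha_1|). \tag{4.2}$$

We expand in the sine modes $\phi$ of $A_k$, with coefficients $v_\phi\in\mathbb C^{2N}$. For a mode with eigenvalue $\lambda$, put $x=h_k^2\lambda/4\in(0,d)$. By (4.2),

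$$\|I-\omega(a_k+G)^{-1}(\lambda+G)\|\le\max\{1-\omega,\,|1-2\omega x/d|\}\le\sigma(x),$$

where $\sigma(x)=\max\{1-2\omega x/d,\,3/5\}$. We apply this with $G=K$ or $G=K_0$, and use $\omega\|(a_k+K_0)^{-1}K_1\|\le\varepsilon_k$. On this mode we obtain

$$\|S_k\|\le\eta_k\,\sigma(x),\qquad\eta_k=\begin{cases}1&\text{(time-line)},\\1+\frac53\varepsilon_k&\text{(point)}.\end{cases} \tag{4.3}$$

Let $U_k=A_k^{1/2}P_kA_{k-1}^{-1/2}$ and $\widetilde E_k=A_k^{1/2}E_kA_k^{-1/2}$. By Appendix A, a fine mode is either annihilated by $P_k^*$ or is a harmonic of exactly one coarse mode, whose eigenvalue we call $\lambda_c$. Define $\Theta_k$ to be the identity on modes of the first kind. On modes of the second kind, let

$$\Theta_k=\frac{\lambda_c}\lambda(\lambda_c+K)^{-1}(\lambda+K)=\frac{\lambda_c}\lambda(I-Z)+Z,\qquad Z=\lambda_c(\lambda_c+K)^{-1}. \tag{4.4}$$

Then $A_{k-1}^{1/2}\Pi_kA_k^{-1/2}=U_k^*\Theta_k$. By (4.2) and (A.1), on each mode,

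$$\|\Theta_k\|\le1,\qquad\|I-\Theta_k\|\le\min(1,x). \tag{4.5}$$

The recursion (3.1) can now be written as

$$\widetilde E_k=S_k^2\Big[(I-\Theta_k)+\big(I-U_kU_k^*+U_k\widetilde E_{k-1}U_k^*\big)\Theta_k\Big]S_k^2. \tag{4.6}$$

Suppose that $\|\widetilde E_{k-1}\|\le\varrho\le1$. By (A.2) and the Cauchy–Schwarz inequality,

$$\big|\big((I-U_kU_k^*+U_k\widetilde E_{k-1}U_k^*)v,v'\big)\big|\le\mathcal Q(v)^{1/2}\mathcal Q(v')^{1/2},$$

where

$$\mathcal Q(v)=\varrho\|v\|^2+(1-\varrho)\big((I-U_kU_k^*)v,v\big)\le\sum_\phi\big(\varrho+2(1-\varrho)x\big)\|v_\phi\|^2 .$$

We insert this in (4.6), use (4.3) and (4.5), and apply the Cauchy–Schwarz inequality once more. The result is

$$\|\widetilde E_k\|\le\eta_k^4\sup_{0<x<d}\ \sigma(x)^4\big[\min(1,x)+\varrho+2(1-\varrho)x\big]. \tag{4.7}$$

Let $\varrho_d=3/(2+8\omega/d)$, which equals $1/2$, $15/26$ and $45/62$ for $d=1,2,3$. We claim that the supremum is at most $\varrho$ whenever $\varrho_d\le\varrho\le1$.

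If $\sigma(x)=1-t$ with $t=2\omega x/d$, the bracket is at most $\varrho(1+4t)$, and $(1-t)^4(1+4t)\le1$. If $\sigma(x)=3/5$, the bracket is at most

$$\varrho\big(1+\varrho_d^{-1}+2d(\varrho_d^{-1}-1)\big)\le6\varrho,$$

and $6(3/5)^4<1$. This proves the claim.

On the levels with the point smoother, $\sum h_k^2/\tau\le1/3$. Therefore

$$\varrho_d\prod_k\eta_k^4\le\varrho_d\exp\Big(\frac{10\,\omega}{9d}\Big).$$

The right-hand side is less than $0.872$, $0.9$ and $0.977$ for $d=1,2,3$. Since it is less than one, we may apply (4.7) inductively with $\varrho=\varrho_d\prod_{l<k}\eta_l^4$, starting from $E_0=0$. □

**Remark 4.1.** A time-line sweep solves one band system of size $2N$ at each spatial node. For fixed $H$, the cycle therefore costs $O(Nh^{-d})$ operations. The number of unknowns on the time-line levels is only $O((h^2/\tau)^{d/2})$ times the number on the finest level.

**Remark 4.2.** Theorem 2.1 gives the correct order of the necessary reach. Let $\Phi_\vartheta$ multiply $y^n$ and $q^n$ by $\mathrm e^{\mathrm in\vartheta}$, so that $\|\Phi_\vartheta K\Phi_\vartheta^*-K\|\le|\vartheta|/\tau$. Let $j_r\ge0$ be a Jackson kernel of degree at most $r$, with $\int j_r=1$ and $\int|\vartheta|j_r\le C/r$. In the time-line smoother, replace $(a_k+K)^{-1}$ by

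$$\int_{-\pi}^\pi j_r(\vartheta)\,(a_k+\Phi_\vartheta K\Phi_\vartheta^*)^{-1}\,d\vartheta .$$

This operator has reach $r+1$. By the resolvent identity and (4.2), the sweep changes by at most $C\varepsilon_k/r$. Use it on every level, with $r=\lceil C_22^{-k}H^2/\tau\rceil$ and $C_2$ large. The preceding proof then gives uniform contraction, with total reach $\bar r=O(J+H^2/\tau)$. Conversely, for fixed $\gamma$ and large $J$, (2.8) and (3.2) show that a bounded iteration count requires $\bar r\ge cH^2/\tau$.

By Theorem 3.1, the unmodified algorithm cannot converge uniformly when $H$ is fixed. The next theorem shows that it diverges.

**Theorem 4.2.** *Use the point smoother on all levels. Fix $H$, $T$, $\gamma$ and $p\ge1$, and let $N\to\infty$ with $\tau^p\le h^2\le\tau$. Then the spectral radius satisfies*

$$\rho(E_J)=N^{(1+o(1))\log_2N}.$$

*Proof.* In this proof the constants may depend on $H,T,\gamma,p$. We have $J\asymp\log N$, $\varepsilon_k\asymp4^{-k}N$ and $\varepsilon_J\le1$. Put

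$$\ell=\lfloor\sqrt J\rfloor,\qquad\Lambda=\prod_{k=\ell}^J(1+\varepsilon_k)^4 .$$

Summing an arithmetic progression gives $\log_2\Lambda=(1+o(1))(\log_2N)^2$. The same holds for the product over $1\le k\le J$. Since $\|E_k\|_A\le(1+\varepsilon_k)^4(2+\|E_{k-1}\|_A)$, the upper bound follows. For the lower bound we estimate traces on an invariant subspace.

Let $\phi_\ell$ be the mode of level $\ell$ whose indices all equal $1/(2h_\ell)$. Its eigenvalue is $a_\ell$, and $P_\ell^*\phi_\ell=0$. Consider the chains $\pi=(\phi_\ell,\dots,\phi_J)$ in which each mode is a harmonic of the preceding one. By (A.1), the eigenvalues along a chain satisfy $a_\ell=\lambda_\ell\le\dots\le\lambda_J$.

The modes occurring on level $k$, with arbitrary time coefficients, span a space $W_k$ of dimension $2N\,2^{d(k-\ell)}$. This space is invariant under $\widetilde E_k$, and we restrict all operators to these spaces. Expanding the recursion gives

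$$\widetilde E_J=X_\ell Y_\ell+\sum_{k>\ell}X_k(I-U_kU_k^*\Theta_k)Y_k,$$

where

$$X_k=S_J^2U_J\cdots U_{k+1}S_k^2,\qquad Y_k=S_k^2U_{k+1}^*\Theta_{k+1}\cdots U_J^*\Theta_JS_J^2 .$$

Let $\operatorname{Tr}$ and $\|\cdot\|_1$ denote the trace and the trace norm, both divided by $2N$. Bounding each term by its rank times its norm, we get

$$\|\widetilde E_J-X_\ell Y_\ell\|_1\le2\Lambda\sum_{k>\ell}2^{d(k-\ell)}\prod_{l=\ell}^{k-1}(1+\varepsilon_l)^{-4}\le C\Lambda/N .$$

For the last step, note that $\varepsilon_l\ge N^{1/2}$ when $l\le\ell+cJ$. The terms of the sum are therefore at most $(8N^{-2})^{k-\ell}$ for $k-\ell\le cJ$, and at most $8^JN^{-2\lfloor cJ\rfloor}$ thereafter.

Put $\Xi=Y_\ell X_\ell$. Since $\|\widetilde E_J\|\le2J\Lambda$, we have

$$\operatorname{Tr}\widetilde E_J^{\,n}=\operatorname{Tr}\Xi^n+O(J\Lambda^n/N),\qquad n=1,2. \tag{4.8}$$

The operator $\Xi$ acts on the time variable alone:

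$$\Xi=\sum_\pi w_\pi\,\big(S_\ell^2\,\Theta_{\ell+1}S_{\ell+1}^2\cdots\Theta_JS_J^2\big)\big(S_J^2\cdots S_\ell^2\big).$$

Each factor is evaluated on the corresponding mode of $\pi$, and $w_\pi$ is the product of the squared entries of the $U_k$ along $\pi$. Since $\|U_k\|\le1$, we have $\sum_\pi w_\pi\le1$.

Let a circle denote the replacement of $K_0$ by zero. We have $\|K_0\|_1\le\beta+1/T$, and

$$S_k-S_k^\circ=-\omega(a_k+K_0)^{-1}K_0\big(I-(\lambda_k+K_1)/a_k\big).$$

Hence $\|S_k-S_k^\circ\|_1\le C(1+\varepsilon_k)/a_\ell$. The resolvent identity in (4.4) likewise gives $\|\Theta_k-\Theta_k^\circ\|_1\le C/a_\ell$. The bounds $\|S_k\|\le1+\varepsilon_k$ and $\|\Theta_k\|\le1$ also hold for the circled operators. Replacing the factors one at a time, we find

$$\operatorname{Tr}\Xi^n=\operatorname{Tr}(\Xi^\circ)^n+O(J\Lambda^n/a_\ell),\qquad n=1,2. \tag{4.9}$$

Now $\Xi^\circ$ is a function of $K_1$. At the eigenvalue $\mathrm i\xi=\mathrm it/\tau$ it equals $\Psi(t)G(t)$, where

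$$\Psi(t)=\prod_{k=\ell}^J(1-\mathrm i\varepsilon_kt)^4,\qquad G(t)=\sum_\pi w_\pi\frac{\lambda_\ell}{\lambda_J}\,\frac{\lambda_J+\mathrm i\xi}{\lambda_\ell+\mathrm i\xi}\prod_{k=\ell}^J\Big(1-\frac{\omega\lambda_k}{a_k-\mathrm i\omega\xi}\Big)^4 .$$

Each parenthesis in the last product has modulus at most one, and so $|G|\le1$. Each of these parentheses, as well as the quotient $(\lambda_J+\mathrm i\xi)/(\lambda_\ell+\mathrm i\xi)$, differs from one by at most $\lambda_J/|\xi|$. With $G_0=\sum_\pi w_\pi\lambda_\ell/\lambda_J$, it follows that

$$|G(t)-G_0|\le5Ja_\ell/|\xi|=o(1)\qquad\text{uniformly for }|t|\ge\tfrac12 .$$

The chain that always takes the lowest harmonic gives, by Appendix A,

$$G_0\ge\prod_{l\ge1}\cos^{4d}(2^{-l-2}\pi)>0 .$$

Because the $\varepsilon_k$ form a geometric sequence, $\sum_k\varepsilon_k/(1+\varepsilon_k^2)\le C$. Hence $|\Psi(1)|\asymp\Lambda$. For $\frac12\le t\le1$ we also have

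$$cJ\le\frac d{dt}\log|\Psi(t)|\le CJ,\qquad\Big|\frac d{dt}\arg\Psi(t)\Big|\le C .$$

Moreover, $|\Psi|$ increases with $|t|$, and $\Psi(-t)=\overline{\Psi(t)}$.

Let $\psi=\arg\Psi(1)$, and choose $n\in\{1,2\}$ such that $|\cos n\psi|\ge1/2$. By (4.1),

$$\operatorname{Tr}(\Xi^\circ)^n=\frac1N\sum_{j=1}^N\Psi(t_j)^nG(t_j)^n .$$

The nodes with $|t_j|<1-J^{-1/2}$ contribute $O(\Lambda^n\mathrm e^{-c\sqrt J})$. At all other nodes the summand is

$$|\Psi(t_j)|^nG_0^n\,\mathrm e^{\pm\mathrm in\psi}(1+o(1)).$$

The real parts of these summands have a common sign, and modulus at least $c|\Psi(t_j)|^n$. At least $cNJ^{-1/2}$ nodes satisfy $|t_j|\ge1-1/J$, and at those nodes $|\Psi(t_j)|\ge c\Lambda$. Therefore $|\operatorname{Tr}(\Xi^\circ)^n|\ge c\Lambda^nJ^{-1/2}$.

Since $a_\ell$ grows faster than any power of $J$, this dominates the errors in (4.8) and (4.9). We conclude that

$$2^{dJ}\rho(E_J)^n\ge|\operatorname{Tr}\widetilde E_J^{\,n}|\ge c\Lambda^nJ^{-1/2}.$$

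Taking logarithms completes the proof. □

## 5. Examples

We report no new computations. The numerical values below are taken from [3], where $H$ is fixed and $\tau\asymp h$.

### 5.1. Example 1: the leapfrog scheme

Here $\mathcal M=I$, $\widehat{\mathcal D}(\zeta)=\frac12(\zeta-\zeta^{-1})\operatorname{diag}(1,-1)$, and (2.6) holds. The scheme is consistent and stable, so Theorem 3.1 applies, with finite elements as well as with finite differences.

Theorem 4.1 covers the runs with $N\le512$ in the first test of [3], and those with $N\le32$ in the second. The finest runs in these tests have $\varepsilon_1=1/4$ and $\varepsilon_1=2/5$. They therefore stop before the regime $\varepsilon_1\gg1$ that drives Theorem 4.2.

For fixed $H$ and $\gamma$, and $\tau\asymp h$, no other smoother of bounded reach can restore mesh independence. Indeed, (2.8) and (3.2) give

$$n_*\ge c\,(h|\log h|)^{-d/(d+2)},$$

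even with GMRES acceleration.

### 5.2. Example 2: BDF2 and discontinuous Galerkin schemes

Consider BDF2 with CN starting steps [5], as in Appendix A of [3]. After doubling the two starting equations, $\mathcal M=I$. The BDF2 energy identity gives, in the Euclidean inner product,

$$\operatorname{Re}(\mathcal Dw,w)\ge\tfrac14\big(|y^1|^2+|y^N|^2+|q^0|^2+|q^{N-1}|^2\big).$$

The coupling is skew-adjoint apart from two entries, so

$$|\operatorname{Re}(\mathcal Cw,w)|\le|q^0||y^1|+|y^N||q^{N-1}| .$$

Thus (2.6) holds for $\gamma\ge4\tau^2$.

For the discontinuous Galerkin scheme of any fixed degree, an orthonormal basis in time gives $\mathcal M=I$. The matrix $\mathcal D$ is accretive and $\mathcal C$ is skew-adjoint, so (2.6) holds again. Both schemes have simple principal roots. For both, statement (a) of Theorem 3.1 holds exactly when $H^2/\tau$ is bounded.

### 5.3. Example 3: the Crank–Nicolson scheme

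Here

$$\widehat{\mathcal M}(\zeta)=\tfrac12\operatorname{diag}(1+\zeta^{-1},1+\zeta),\qquad\widehat{\mathcal D}(\zeta)=\operatorname{diag}(1-\zeta^{-1},1-\zeta).$$

Testing with the midpoint averages $\mathcal Mw$ gives (2.6), and $\|\mathcal M^{-1}\|\le2N$. The scheme is therefore consistent and stable. However, $\widehat{\mathcal M}(-1)=0$, with $\mu=\mu_0=2$.

For fixed $H$ and $\gamma$, and $\tau\asymp h$, (2.9) shows that every V-cycle with smoothers of bounded reach needs

$$n_*\ge\frac c{h|\log h|}$$

iterations in the worst case. This agrees with the counts $23$, $43$, $79$, $140$, $267$ reported in [3] under successive halving of $h$. It also excludes a uniform geometric rate in any norm that is equivalent to $\|\cdot\|_A$ up to powers of $1/h$, such as the residual norm. Such a rate would give $n_*=O(|\log h|)$.

A successful V-cycle smoother for CN must therefore be nonlocal in time. With finite differences, the time-line smoother $\omega(a_k\mathcal M+\mathcal K)^{-1}$ suffices. Indeed, $L_k=(A_k+\mathcal K\mathcal M^{-1})\mathcal M$, and $\mathcal K\mathcal M^{-1}$ is accretive. With two pre- and two post-smoothing sweeps on every level, the proof of Theorem 4.1 gives the contraction bound $\varrho_d$ in the norm $\|\mathcal Mw\|_A$, for all parameters.

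## 6. Conclusions

For consistent and stable schemes and $\gamma\ge4\tau^2$, the two conditions (1.3) decide whether a uniformly convergent semi-coarsening V-cycle with time-local smoothers exists. The first condition explains why the leapfrog and BDF2 schemes suit such solvers and CN does not. The second is a restriction that the experiments of [3] did not reach. For the leapfrog finite difference solver, $H^2\le\tau$ gives robustness for every $\gamma>0$, refinement with fixed $H$ and $\gamma$ and with $\tau\asymp h$ leads to divergence, and time-line smoothing on the coarse levels gives unconditional convergence.

We have not determined the exact value of $H^2/\tau$ at which the point smoother starts to diverge, and the general equivalence is not proved for $\gamma<4\tau^2$. The criterion does not concern cycles that coarsen in time.

## Appendix A: Fourier estimates for the grid transfer

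The orthonormal eigenvectors of the finite difference operator $A_k$ are the products of the functions $\sqrt2\sin(j_i\pi\,\cdot)$, with $1\le j_i<1/h_k$. Their eigenvalues are $4h_k^{-2}\sum_i\sin^2(j_i\pi h_k/2)\asymp|j|^2$, which gives (2.3).

Fix a mode $j$ of level $k-1$, and put $s_i=\sin^2(j_i\pi h_k/2)<\frac12$ and $c_i=1-s_i$. Its *harmonics* are the fine modes obtained by replacing $j_i$ with $1/h_k-j_i$ for $i$ in a subset $\alpha\subset\{1,\dots,d\}$. Its prolongation is a combination of these harmonics with coefficients $\pm p_\alpha$ (see [27]). The harmonics have eigenvalues $4h_k^{-2}x_\alpha$, and the coarse mode has eigenvalue $4h_k^{-2}x_c$, where

$$p_\alpha=\prod_{i\in\alpha}s_i\prod_{i\notin\alpha}c_i,\qquad x_\alpha=\sum_{i\in\alpha}c_i+\sum_{i\notin\alpha}s_i,\qquad x_c=\sum_is_ic_i .$$

The remaining fine modes have some index equal to $1/(2h_k)$ and are annihilated by $P_k^*$. Since $x_\alpha-x_c=\sum_{i\in\alpha}c_i^2+\sum_{i\notin\alpha}s_i^2$, we have

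$$0\le1-x_c/x_\alpha\le\min(1,x_\alpha). \tag{A.1}$$

We claim that $U_k=A_k^{1/2}P_kA_{k-1}^{-1/2}$ satisfies

$$0\le I-U_kU_k^*\le\tfrac12h_k^2A_k. \tag{A.2}$$

On the annihilated modes this holds because their eigenvalues are at least $2h_k^{-2}$. On a set of harmonics, $U_k$ is the column $u$ with entries $u_\alpha=\pm p_\alpha(x_\alpha/x_c)^{1/2}$. Expanding the products gives

$$x_c|u|^2=\sum_is_ic_i\prod_{l\ne i}(c_l^2+s_l^2)\le x_c,$$

which proves the first inequality. The second inequality is

$$\sum_\alpha(2x_\alpha-1)|v_\alpha|^2+|u\cdot v|^2\ge0. \tag{A.3}$$

This is clear if $x_\emptyset\ge1/2$. Otherwise let $\delta=1-2x_\emptyset>0$, and note that $2x_\alpha-1\ge\delta$ for $\alpha\ne\emptyset$. Let a prime denote the components with $\alpha\ne\emptyset$. Then

$$x_c(u_\emptyset^2-|u'|^2)=\sum_is_ic_i\Big[2c_i\prod_{l\ne i}c_l^2-\prod_{l\ne i}(c_l^2+s_l^2)\Big].$$

Each bracket is at least $\delta$. To see this, start from $2c_i-1=1-2s_i$ and add one index $l$ at a time. If $z_1-z_2\ge1-2t$ with $0\le z_2\le1$ and $t\ge0$, then

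$$z_1c_l^2-z_2(c_l^2+s_l^2)\ge(1-2t)c_l^2-s_l^2\ge1-2(t+s_l).$$

Hence $u_\emptyset^2\ge\delta+|u'|^2$. By the Cauchy–Schwarz inequality,

$$u_\emptyset^2|v_\emptyset|^2\le\big(|u\cdot v|+|u'||v'|\big)^2\le\frac{u_\emptyset^2}\delta\big(|u\cdot v|^2+\delta|v'|^2\big),$$

and (A.3) follows.

The two inequalities in (A.2) give (2.1) and the bound for the first term in (2.2). On each set of harmonics, the second operator in (2.2) is a row with entries $\pm\frac14h_k^2p_\alpha(1/x_c-1/x_\alpha)$. These have modulus at most $h_k^2/2$. For $\alpha=\emptyset$ this follows from (A.1) and $x_\emptyset\le2x_c$, and for $\alpha\ne\emptyset$ it follows from $p_\alpha\le2x_c$. This proves (2.2).
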